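# RANDOMIZED RULES FOR THE TWO-ARMED BANDIT WITH FINITE MEMORY AND DEPENDENT TOSSES

Claude

*Autonomous unpublished manuscript*

**1. Summary.** A player who remembers only the last $r\ge2$ tosses chooses between two coins with long-run probabilities of heads $p_1>p_2$ in $(0,1)$. The outcomes, indexed by time, may depend on the past and on each other, provided the remote past is forgotten uniformly. A rule is judged by the limiting ratio of tosses of the better coin to tosses of the worse. The largest ratio which a sequence of randomized rules can secure in the limit, for all such coins, is exactly
$$(q_2/q_1)\,\ell^{\,Z-2},\qquad \ell=\max(p_1/p_2,\;q_2/q_1),$$
where $q_i=1-p_i$ and $Z\sim 2^r/r$ is the number of binary necklaces of length $r$. The passage to the limit is essential: no single rule secures more than $\ell$, however long its memory.

**2. The problem and the rules.** In the problem of Robbins [7], the *state* of the memory records the coin used and the face shown on each of the last $r$ tosses. A *rule* gives, for each state, the probability of tossing coin 1 next. Let $n_1/n_2$ be the ratio of the numbers of tosses of the two coins. Samuels [8] modified the rules of Robbins, Isbell [5], and Smith and Pyke [10] by putting off each test of the other coin with probability $b$. For independent tosses, the limiting ratio then rises as $b\to1$ to a product of powers of $q_2/q_1$ and $p_1/p_2$.

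This device has a second effect: it spreads the tests over widely separated random times. One may therefore hope that it protects against dependence. We ask how large a ratio can be secured when independence is dropped. I know of no published treatment of this question.

A *table* is a process $(X_t^1,X_t^2)$, $t\ge1$, independent of the player's random device. Coin $i$, if tossed at time $t$, shows $X_t^i\in\{H,T\}$. We assume only that, for some constants $\eta_k\downarrow0$ and all $t,k,i$,
$$\bigl|P(X^i_{t+k}=H\mid X_u^1,X_u^2,\ u\le t)-p_i\bigr|\le\eta_k\quad\text{a.s.}\tag{2.1}$$
This covers, for example, outcomes governed by a finite irreducible aperiodic Markov chain.

The *worth* of a rule on a table is the largest number which, from every initial state, is almost surely at most the lower limit of the better-to-worse ratio. A sequence of rules with memory $r$ *secures* $R$ if the lower limit of their worths is at least $R$ on every table with probabilities $(p_1,p_2)$ or $(p_2,p_1)$. As in [8], the number of tosses goes to infinity first.

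The rules of [8] can have worth zero. Let $\frac12<p_2<p_1$, let coin 1 be ordinary, and let coin 2 be an independent Markov chain in which a tail is always followed by a head. Sooner or later a long block with coin 2 begins, and it never ends.

To describe better rules, write the last $r$ coins used as a *word*, with 0 for coin 1 and 1 for coin 2. A *necklace* is the set of rotations of a word. The number of necklaces is
$$Z=r^{-1}\textstyle\sum_{i=1}^r2^{\gcd(i,r)}\ge3.$$
Two necklaces are *adjacent* if they contain words differing in exactly one place. By repeating the oldest remembered coin, the player stays in one necklace. By tossing the other coin at a suitable word, the player moves to any given adjacent necklace.

Geiger, Eloy and Wyart [3] used necklaces in this way for independent tosses. To use all of them they need a path through all of them, which they take from a conjecture for prime $r$. For $r=4$ there is no such path. The following substitute, proved in Section 4, is available for every $r\ge2$.

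LEMMA. *The necklaces can be listed as $v_1=0^r,\dots,v_Z=1^r$, with some of $v_2,\dots,v_{Z-1}$ called spurs, no two consecutive, so that*

(a) *after the spurs are deleted, consecutive entries are adjacent;*

(b) *each spur is adjacent to the entry before it and to some later entry.*

*The moves.* Let $i<Z$. If $v_i$ is not a spur, the forward move from $v_i$ goes to $v_{i+1}$, and the backward move from $v_{i+1}$ goes to $v_i$. If $v_i$ is a spur, these moves go to a later adjacent entry and to $v_{i-1}$, respectively. For each move fix one word at which it can be made.

*The tests.* Fix an integer $j$ with $0\le j\le Z-2$. In $v_2,\dots,v_{j+1}$, the forward move is permitted if the latest toss of coin 2 gave heads, and the backward move if that of coin 1 gave heads. In the other necklaces, the forward move is permitted if the latest toss of coin 1 gave tails, and the backward move if that of coin 2 gave tails. The toss consulted is always in the memory.

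*The randomization.* Let $0<\varepsilon=1-b<1/r$, and let $d_i$ be the number of words in $v_i$. Put $h_1=h_Z=1$ and $h_i=\varepsilon$ otherwise. Put $e_i=2$ if $v_{i+1}$ is a spur, and $e_i=Z+2-i$ otherwise. When permitted, the forward move from $v_i$ is made with probability $d_i\varepsilon^{e_i}/h_i$, and the backward move from $v_{i+1}$ with probability $d_{i+1}\varepsilon^{e_i}/h_{i+1}$. These probabilities are at most $r\varepsilon$. When no move is made, the oldest coin is repeated.

The rule depends only on $r$, $j$ and $b$.

THEOREM. *Let $r\ge2$ and $0<p_2<p_1<1$.*

(i) *On every table satisfying* (2.1), *from every initial state, the upper and lower limits of $n_1/n_2$ under these rules lie almost surely in a nonrandom interval which shrinks, as $b\to1$, to*
$$(q_2/q_1)^{Z-1-j}(p_1/p_2)^j.\tag{2.2}$$
*If the probabilities are exchanged, the same holds for $n_2/n_1$.*

(ii) *No sequence of rules with memory $r$ secures more than $(q_2/q_1)\ell^{Z-2}$.*

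(iii) *No single rule, and no sequence of nonrandomized rules with memory $r$, secures more than $\ell$.*

Thus $j=0$ is best possible whenever $p_1+p_2\ge1$, and $j=Z-2$ whenever $p_1+p_2\le1$.

**3. The performance of the rules.** We shall use the Markov chain tree theorem ([2], Chapter 6). In a finite irreducible chain, the stationary probability of a state is proportional to the sum, over the spanning trees directed toward it, of the product of the transition rates on the edges. In particular, factors $1+o(1)$ in the rates change the stationary probabilities only by factors $1+o(1)$.

Consider one move out of $v_i$, made with probability $\gamma$ when permitted. Let $I_t$ indicate that the word at time $t$ is the one fixed for this move. The test consults an entry of the table at a fixed lag less than $r$. Let $\xi_t$ indicate that this entry is the required face, and let $\alpha$ be the long-run probability of that face.

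During the first $n$ tosses, let $N$ be the time spent in $v_i$, $E$ the number of exits from $v_i$, and $J$ the number of times our move is made. The strong law for bounded martingale differences gives, almost surely,
$$J=\gamma\textstyle\sum I_t\xi_t+o(n),\qquad E\le r\varepsilon N+o(n).$$
Between moves the word rotates, so $\sum I_t=N/d_i+O(E+1)$.

Let $k>r$ be a multiple of $r$. Then $I_t=I_{t-k}$ unless $v_i$ was entered or left in between, and this excludes at most $k(2E+1)$ values of $t$. In $\sum I_{t-k}\xi_t$ we may replace $\xi_t$ by its conditional expectation given everything up to time $t-k$. The error is $o(n)$, by the same strong law applied to each residue class modulo $k$. Hence (2.1) yields
$$J=(\gamma N/d_i)\,[\alpha+O(\eta_{k-r}+k\varepsilon)]+o(n),\tag{3.1}$$
where the constant in $O$ depends only on $r$.

Choose $k=k(\varepsilon)\to\infty$ with $k\varepsilon\to0$. For fixed $\varepsilon$, take any subsequence of $n$ along which all the $N/n$ and $J/n$ converge. Entrances and exits balance at each necklace. So by (3.1) the limits of the $N/n$ form the stationary law of a chain whose rates are
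$$\alpha_i\varepsilon^{e_i}/h_i\ \text{ forward from }v_i,\qquad \beta_{i+1}\varepsilon^{e_i}/h_{i+1}\ \text{ backward from }v_{i+1},\tag{3.2}$$
up to factors tending uniformly to 1 as $\varepsilon\to0$. Here $(\alpha_i,\beta_i)=(p_2,p_1)$ for $2\le i\le j+1$, and $(\alpha_i,\beta_i)=(q_1,q_2)$ otherwise. The chain is irreducible: forward moves lead to $v_Z$, backward moves from $v_Z$ visit all entries other than spurs, and each spur is reached from its predecessor.

We claim that the stationary law is asymptotically proportional to
$$\pi_i=h_i\prod_{u<i}\alpha_u/\beta_{u+1}.$$
With these masses and the rates (3.2), the forward move from $v_i$ and the backward move from $v_{i+1}$ carry the same flow $F_i$, of exact order $\varepsilon^{e_i}$. Replace the backward flows by the numbers $G_i$ which balance every cut of the list:
$$G_i+G_{i+1}\mathbf 1\{v_{i+1}\text{ is a spur}\}=F_i+\textstyle\sum' F_u.$$
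The sum is over the spurs $v_u$, $u<i$, whose forward moves go beyond $v_i$.

For such $u$, the entry $v_{u+1}$ is not a spur, so $e_u>e_i$ and the right side is $F_i(1+O(\varepsilon))$. This gives $G_i=F_i(1+O(\varepsilon))$ when $v_{i+1}$ is not a spur. When it is a spur the same estimate follows, because $v_{i+2}$ is not one and $e_{i+1}>e_i$. Thus $\pi$ is exactly stationary for rates within factors $1+O(\varepsilon)$ of (3.2), and the tree theorem proves the claim.

As $\varepsilon\to0$ all the mass goes to $v_1$ and $v_Z$, and $\pi_1/\pi_Z$ equals (2.2). The order of $p_1$ and $p_2$ was not used, so (i) is proved.

Table I gives some values. Its last two columns are taken from [8].

TABLE I. *Limiting ratios for $p_1=0.5$, $p_2=0.4$*

| $r$ | $Z$ | Dependent tosses: optimum | Independent tosses: memory wheel | Independent tosses: randomized wheel, $b\to1$ |
|---|---|---|---|---|
| 4 | 6 | 2.93 | 9.11 | 16.40 |
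| 5 | 8 | 4.58 | 50.02 | 420.38 |
| 6 | 14 | 17.46 | 122.33 | $2.76\times10^5$ |
| 7 | 20 | 66.61 | 250.36 | $1.19\times10^{11}$ |
| 8 | 36 | $2.37\times10^3$ | 506.34 | $2.22\times10^{22}$ |
| 10 | 108 | $2.25\times10^{10}$ | 2042.33 | $>10^{38}$ |

**4. The list of necklaces.** Represent each necklace by its *least* word in dictionary order. We need two familiar facts.

(A) A least word other than $0^r$ ends in 1, and none of its runs of zeros is longer than the initial one. Conversely, a word ending in 1 is least if its initial run of zeros is nonempty and longer than every other. Hence a least word remains least when its first 1 is changed to 0.

(B) A least word $u01^j$ remains least when its last 0 is changed to 1. To see this, suppose that $u$ is nonempty, so that it begins with 0. A rotation of $u1^{j+1}$ which starts after $u$ begins with 1. Any other nontrivial rotation begins with $u'1$, where $u'$ is a proper suffix of $u$, and already $u'0$ is at least the prefix of $u$ of that length. In both cases the rotation is the larger word.

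For a string $s$ of length $r-k$ ending in 1, let $[s]=0^ks$, and let $L(s)$ be the set of least words ending in $s$. By (A), $L(s)$ contains $[s]$ if it is nonempty. If it has another member, it has one of the form $0^i10^{k-1-i}s$. Then the runs of zeros in $s$ have length at most $i$, and $[1s]$ is least. Thus
$$|L(s)|\ge2\iff k\ge1\text{ and }[1s]\text{ is least}.\tag{4.1}$$

We next show that *if one of $L(0s)$, $L(1s)$ has at least three members, then both have at least two.* By (4.1), the hypothesis gives $k\ge3$ and a least word $[1aa's]$, for some letters $a,a'$. So the runs of zeros in $s$ have length at most $k-3$, and $[11s]$ is least by (A). So is $[10s]$, except possibly when it equals $0^{k-2}10^{k-2}1u$, where $u$ has only shorter runs of zeros. In that case the only competing rotation is $0^{k-2}1u0^{k-2}1$, which is the same word if $u$ is empty and a larger one otherwise. Now (4.1) gives the assertion.

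A *route* through a set of necklaces is a path in the set, together with an attachment of each remaining member to an adjacent vertex of the path, no vertex receiving two. We show by induction on $k$ that *if $|L(s)|\ge2$, there is a route through $L(s)$ from $[s]$ to $[1s]$.*

The set $L(s)$ is the union of the nonempty sets $L(0s)$ and $L(1s)$. If both have at least two members, follow the first route from $[0s]=[s]$ to $[10s]$, step to $[11s]$, and follow the second route in reverse to $[1s]$. Otherwise one set has a single member and the other at most two. Take the single edge from $[s]$ to $[1s]$. The remaining word, if any, is $[10s]$ or $[11s]$, and it is adjacent to an end of this edge. This completes the induction.

Finally put $x_j=0^{r-j}1^j$ for $0\le j\le r$. For $r\le3$ the list is $x_0,\dots,x_r$. Let $r\ge4$, and put $y_j=0^{r-j-2}101^j$ for $1\le j\le r-3$. The necklaces consist of $x_0$, the sets $L(01^j)$ with $1\le j\le r-3$, and $x_{r-2},x_{r-1},x_r$. Each $y_j$ is least, so $L(01^j)$ has a route from $x_j$ to $y_j$. The last of these sets is just $\{x_{r-3},y_{r-3}\}$. Moreover $x_j$ is adjacent to $x_{j+1}$, and $y_j$ to $y_{j+1}$ (change the first letter and rotate).

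Start at $x_0$ and traverse the routes in order, in alternating directions. If $r$ is odd, we arrive at $x_{r-3}$ and finish with $x_{r-2},x_{r-1},x_r$. If $r$ is even, we arrive at $y_{r-3}=0101^{r-3}$, finish with $x_{r-1},x_r$, and attach $x_{r-2}$ to $x_{r-3}$.

List each attached word, as a spur, directly after its vertex. By (B), every spur is adjacent to a least word with more final ones, and this word comes later in the list. The lemma is proved.

**5. The upper bound.** Suppose that rules $\phi_k$ secure a finite number $R$. Passing to a subsequence, assume that $\phi_k\to\phi$ and that the coins having positive probability in each state do not depend on $k$. Allowing both faces at every toss, choose a closed communicating class of states for the $\phi_k$. We start in this class and ignore all other states. Call the closed communicating classes of $\phi$ within it *cells*, and let $m$ be their number.

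*Counting the cells.* We use Mykkeltveit's theorem [6]: the graph on binary words of length $r$ with edges $a_1\cdots a_r\to a_2\cdots a_{r+1}$ has at most $Z$ vertex-disjoint cycles.

A *mode* is a pair of ordinary independent coins. It is *constant* if each coin always shows the same face, and *nondegenerate* if each can show both. Call a mode *regular* if under it $\phi$ has exactly one recurrent class in each cell, and no others. Nondegenerate modes are regular.

Under a constant mode the state, after $r$ tosses, is determined by its word. So the recurrent classes of $\phi$ contain disjoint cycles of the graph above, and there are at most $Z$ such classes. Each cell is closed and contains at least one. Therefore $m\le Z$, and if $m=Z$ every constant mode is regular.

*Two tables.* Let $\bar p=(p_1+p_2)/2$, let $\theta>0$ be small, and put $\tilde p_i=(p_i-\theta\bar p)/(1-\theta)$ and $\tilde q_i=1-\tilde p_i$. Take constant modes $A=(H,T)$, $B=(T,H)$ and $C$, with weights
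$$(w_A,w_B,w_C)=\begin{cases}(\tilde p_1,\ \tilde p_2,\ 1-p_1-p_2),\quad C=(T,T),&\text{if }p_1+p_2\le1,\\ (\tilde q_2,\ \tilde q_1,\ p_1+p_2-1),\quad C=(H,H),&\text{otherwise.}\end{cases}$$
A mode of weight zero is omitted. If $m=Z$, multiply the weights by $1-\theta$ and add, with weight $\theta$, the mode in which both coins have probability $\bar p$. If $m<Z$, keep the weights, but alter each mode by replacing each outcome independently, with probability $\theta$, by a toss of a $\bar p$-coin. In either case all modes are regular and at least one is nondegenerate.

Draw the first mode from $w$, and after each toss draw it afresh with probability $\delta$. This table satisfies (2.1) with probabilities $(p_1,p_2)$. Exchanging $w_A$ and $w_B$ gives a second table, with probabilities $(p_2,p_1)$, whose quantities we mark with a star.

Passing to a further subsequence, let $\delta\to0$ so slowly that $\zeta=\max|\phi_k-\phi|=o(\delta)$ and both worths are at least $R-o(1)$. Our bounds will be continuous in $\tilde p_1,\tilde p_2$, and at the end $\theta\to0$. We therefore drop the tildes.

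*The motion within a cell.* The pair (state, mode) is an irreducible Markov chain. Let $\mu(c)$ be the stationary mass of the cell $c$. Every limit of the stationary law is stationary for $\phi$ with $\delta=0$. By regularity, the mass outside the cells tends to zero.

The flow out of $c$ in one step, and hence the flow into it, is at most $\zeta\mu(c)$. So the conditional probability $z_y$ of the mode $y$, given $c$, satisfies
$$z_y=(1-\delta)z_y+\delta w_y+O(\zeta),$$
and $z_y\to w_y$. For the same reason, every limit of the conditional law given $c$ is stationary for the limiting chain. The conditional probability of the pair $(s,y)$ therefore tends to $w_y\nu_{c,y}(s)$, where $\nu_{c,y}$ is the unique stationary law of $\phi$ on $c$ in mode $y$. The share of coin 1 within $c$ tends to
$$f(c)=\textstyle\sum_yw_yf_y(c),\qquad f_y(c)=\sum_s\nu_{c,y}(s)\phi(s).\tag{5.1}$$

*The motion between cells.* Fix cells $c\ne c'$. For $s\in c$, let $K_\delta(s,y)$ be the probability, starting from $(s,y)$, that the next state lying in a cell lies in $c'$. Let $g$ be the largest product of the coin-choice probabilities of $\phi_k$ along a path of states from $c$ to $c'$ whose interior avoids the cells. If there is no such path, $g$ and $K_\delta$ are zero.

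Let $P$ be the transition matrix restricted to pairs whose states lie outside the cells. By regularity, $\det(I-P)$ has a nonzero limit. By Cramer's rule, $K_\delta(s,y)\det(I-P)$ is a signed sum of a bounded number of products of transition probabilities. Each product contains all the factors along some path from $s$ to $c'$ of the kind just described. So this sum is $g$ times a polynomial in $\delta$ with bounded degree and coefficients. The determinant is itself such a polynomial. Hence
$$K_0(s,y)=O(g),\qquad K_\delta(s,y)=K_0(s,y)+O(\delta g).$$

It follows that the frequency of passages from $c$ to $c'$, divided by $\mu(c)$, is $\rho(c,c')+o(g)$, where
$$\rho(c,c')=\textstyle\sum_yw_y\rho_y(c,c'),\qquad \rho_y(c,c')=\sum_s\nu_{c,y}(s)K_0(s,y).\tag{5.2}$$
For a nondegenerate mode, $\nu_{c,y}$ is positive throughout $c$. Since $g$ is attained on a path without repetitions, $\rho_y(c,c')$ is then at least a positive constant times $g$. The error $o(g)$ is thus a relative error $o(1)$.

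Passages into and out of each cell balance. Let $T(c)$ be the tree sum for the rates $\rho$, with $T(c)=1$ if $m=1$. By the tree theorem, the overall share of coin 1 is
$$\textstyle\sum_cT(c)f(c)\Big/\sum_cT(c)+o(1).\tag{5.3}$$

*Comparison of the tables.* For $\lambda\ge\ell$ put
$$\Delta(c)=T\,[f-\lambda(1-f)]+T^*[(1-f^*)-\lambda f^*],$$
with all quantities evaluated at $c$. Suppose that $\Delta(c)\le0$ for every cell. Summing over $c$ and using (5.3), we see that on one of the two tables the better coin has share at most $\lambda/(1+\lambda)+o(1)$. Hence $R\le\lambda$.

The quantities $f_y$ and $\rho_y$ are the same for both tables, and corresponding weights differ by a factor of at most $\ell$. So each of $f$, $1-f$ and $\rho$ differs from its starred version by a factor of at most $\ell$. Now $\Delta$ is an affine function of $T$, with
$$\begin{aligned}\Delta&=(1+\lambda)T^*[(1-f^*)-\lambda(1-f)]\le0&&\text{at }T=\lambda T^*,\\ \Delta&=(1+\lambda)T^*[f/\lambda-f^*]\le0&&\text{at }T=T^*/\lambda.\end{aligned}\tag{5.4}$$
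Thus $\Delta\le0$ whenever $1/\lambda\le T/T^*\le\lambda$. A tree has $m-1$ edges, and so
$$R\le\ell^{\max(m-1,1)}.\tag{5.5}$$

For a constant sequence of rules $m=1$, and any sequence of nonrandomized rules with memory $r$ has a constant subsequence. This proves (iii). Inequality (5.5) also proves (ii) if $m<Z$, or if $p_1+p_2\ge1$, since in the latter case $\ell=q_2/q_1$.

*The remaining case.* Let $m=Z$ and $p_1+p_2<1$, and take $\lambda=(q_2/q_1)\ell^{Z-2}$. Choose a cycle in each of the $Z$ recurrent classes of $\phi$ under $C=(T,T)$.

These cycles cover all words. Indeed, regard each word as an arc from its first $r-1$ letters to its last $r-1$ letters. After the cycles are deleted, in-degrees still equal out-degrees, so any remaining arcs would supply a further cycle. Each recurrent class therefore consists of the words of its cycle. Also, the cycle through $0^r$ is the loop at $0^r$. Otherwise it would run through $10^{r-1},0^r,0^{r-1}1$ and could be split in two.

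So $\phi$ keeps coin 1 in the state $s_1$ which records $r$ tails of coin 1. Let $D_1$ be the cell of $s_1$. The all-tails state with word $0^{r-1}1$ lies in another cell. Its predecessor on its cycle has the same last $r-1$ tosses as $s_1$. That cell is closed, so it contains both states which can result from tossing coin 2 at $s_1$.

In modes $B$ and $C$, the law $\nu_{D_1,y}$ is concentrated at $s_1$. Hence
$$\rho_B(D_1,\cdot)=\rho_C(D_1,\cdot),\qquad f_B(D_1)=f_C(D_1)=1.$$
Since $(w_B+w_C)/(w_B^*+w_C^*)=q_1/q_2$ and $w_A>w_A^*$, equations (5.1) and (5.2) give
$$\rho(D_1,\cdot)\ge(q_1/q_2)\rho^*(D_1,\cdot),\qquad f^*(D_1)\ge(1-\theta)q_2>\tfrac12,$$
for $\theta$ small. In the same way, the cell $D_2\ne D_1$ of the state recording $r$ tails of coin 2 satisfies
$$\rho(D_2,\cdot)\le(q_2/q_1)\rho^*(D_2,\cdot),\qquad f(D_2)<\tfrac12.$$

A tree directed toward $c$ has one edge out of every other cell. Consequently $T/T^*\ge1/\lambda$ for $c\ne D_1$, and $T/T^*\le\lambda$ for $c\ne D_2$. By (5.4), $\Delta\le0$ except possibly at $D_1$ and $D_2$.

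At $D_1$, the inequality $f^*>\frac12$ makes $\Delta$ negative at $T=0$, so $\Delta\le0$ throughout $0\le T\le\lambda T^*$. At $D_2$, the inequality $f<\frac12$ makes $\Delta$ decreasing in $T$, so $\Delta\le0$ throughout $T\ge T^*/\lambda$. This completes the proof of (ii).

**6. Related problems.** Samuels reports Cover's proposal to compare rules by their number of states. Cover and Hellman [1] later showed that, for independent tosses, the least upper bound of the ratio for a machine with $m$ freely usable states is $\ell^{m-1}$. When $p_1+p_2\ge1$, our optimum is theirs with $m=Z$. In this sense the $4^r$ memory states are worth exactly $Z$ once independence is given up.

With dependent tosses, the proportion of heads is no longer determined by $n_1/n_2$, since a rule may profit from temporary runs. Our upper bound concerns the ratio only. We have also not determined the optimum when the two coins are known to be independent of each other, or when a coin's sequence advances only as it is tossed. Dependent outcomes with unbounded memory are studied by Tarrès and Vandekerkhove [11].

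**7. Acknowledgment.** Reluctant testing comes from [8], and the storage of evidence in necklaces from [3]. The linear ordering of states and the comparison of stationary laws under two hypotheses come from [1] and [4]. Rates of different orders are used as in [2]. The recursion in Section 4 adapts the reflected Gray order, in which successive necklaces are known to differ in at most two places (a result of Vajnovszki; see [9]).
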